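\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Ks}{K^{\mathrm{s}}}
\newcommand{\Km}{K^{\mathrm{m}}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{The Critical Moment of Stationary Spot Volatility in Gaussian Exponential Realized GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
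\maketitle

\begin{abstract}
This paper studies when a log-linear model for daily integrated volatility is generated exactly, in law, by a strictly stationary spot variance process.
For the exponential realized GARCH(1,1) recursion with Gaussian innovations and coefficients $\gamma\ge0$, $\beta>0$, $\beta+\gamma<1$, we find an explicit finite critical exponent $p^*$.
Although daily volatility is lognormal, every stationary spot variance that generates it has an infinite $p$th moment for all $p>p^*$.
For each $p<p^*$, we construct an ergodic, continuous, nonnegative one with a finite $p$th moment.
For a Gaussian AR(1) model with autocorrelation $\rho$, the exponent is $2/(1-\rho)$.
For every Gaussian ARMA model with a positive spectral density, we prove existence and two-sided bounds on $p^*$.
In particular, no stationary volatility model with all moments finite reproduces any of these daily models.
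The processes we construct vanish on intervals and are not claimed to be mixing.
\end{abstract}

\section{Introduction}

Volatility is modeled on two time scales.
Forecasters fit time series models to daily realized volatility.
Its logarithm is close to normal \citep{abdl01}, so the usual models are linear in log-volatility.
They include Gaussian autoregressions \citep{abdl03}, the logarithmic form of the HAR model \citep{corsi}, and the log-linear and exponential realized GARCH models \citep{hhs,hh}.
High-frequency theory treats the log-price as an It\^o process with spot variance $\sigma_t^2$, and realized volatility as an estimate of $V_n=\int_{n-1}^n\sigma_t^2dt$.
Empirical work routinely uses both descriptions, so one would like to know whether both can be true.

GARCH-It\^o models were designed for this purpose.
\citet{kw} and \citet{song21} treat linear recursions.
\citet{kim} proposes the exponential realized GARCH-It\^o (ERGI) model, in which $\log V_n$ is an ARMA(1,1) process, and motivates it by the near normality of log-realized volatility.
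\citet{song26} embeds a multivariate exponential recursion by restarting a geometric Brownian motion every day.
These constructions contain a daily clock, and the recursion is obtained only for days that end at integer times.
The standard stochastic volatility models are stationary in continuous time.
Their known links with daily recursions are diffusion limits \citep{nelson}, identities for low-order moments \citep{bns,meddahi,bolko}, and structural analogies \citep{yao}.
\citet{kim} remarks, without proof, that ordinary log-diffusions do not produce his recursion.
None of these results says what a stationary spot variance with a log-Gaussian daily law must look like.

In this paper, we show that it must have heavy tails, and we determine how heavy.
Take a day of very high volatility, and move the closing time to the middle of the burst.
We now see two consecutive days of very high volatility.
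Stationarity requires the shifted days to follow the same law, and under a Gaussian law two such days are far rarer than one.
Hence the burst must be very short.
If two consecutive log-volatilities are jointly normal with correlation $\rho\in(-1,1)$, this forces $\E\sigma_t^{2p}=\infty$ for $p>2/(1-\rho)$.

Our main result is the exact threshold $p^*$ for the exponential realized GARCH(1,1) recursion with Gaussian innovations and $\gamma\ge0$, $\beta>0$, $\beta+\gamma<1$.
It is $\kappa/(\kappa-1)$, where $\kappa$ is the largest factor by which repeating one day can increase the Gaussian energy of a sequence, and $\kappa$ solves a quadratic equation.
The harder half of the proof is the construction below the threshold, because the entire daily law must be matched for every closing time at once.
We carry it out for all Gaussian ARMA models with a positive spectral density.

The proof borrows three ideas: the splitting of a Markov kernel \citep{nummelin}, the one-dependent process of carries and descents \citep{bdf}, and random paths with prescribed time marginals and endpoints, as in the generalized flows of \citet{brenier}.
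The necessary condition uses a form of the tail dependence coefficient of \citet{lt}.

Section \ref{sec-model} defines stationary embeddings and gives a general necessary condition.
Section \ref{sec-main} states the existence theorem and the sharp threshold.
Section \ref{sec-num} evaluates the threshold at published estimates, and Section \ref{sec-con} concludes.
The proofs are in Section \ref{sec-proof}.

\section{Stationary embeddings of daily volatility models}\label{sec-model}

Let $V=(V_n)_{n\in\mathbb Z}$ be a stationary sequence of positive random variables, and let $Y_n=\log V_n$.
Our main example is the stationary solution of the exponential realized GARCH recursion
\begin{equation}\label{garch}
Y_n=h_n+D_n,\quad h_n=\omega+\gamma h_{n-1}+\beta Y_{n-1},\qquad \gamma\ge0,\ \ \beta>0,\ \ \phi:=\beta+\gamma<1,
\end{equation}
where the $D_n$ are i.i.d., centered and nondegenerate.
Our $\beta$ is the coefficient $\beta^g$ of \citet{kim}.

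\begin{definition}
A \emph{stationary embedding} of $V$ is a measurable, nonnegative, strictly stationary process $(\sigma_t^2)_{t\in\mathbb R}$ such that $(\int_{n-1}^n\sigma_t^2dt)_{n\in\mathbb Z}$ has the same law as $V$.
The \emph{critical exponent} $p^*$ is the supremum of the numbers $p>0$ for which some stationary embedding has $\E\sigma_0^{2p}<\infty$.
\end{definition}

The definition concerns the law of the daily sequence.
Thus $h_n$ is the conditional mean of $Y_n$ given past daily volatilities, and we impose nothing on forecasts that use intraday information.
We do not assume that $\sigma^2$ is a Markov process or a semimartingale.

\begin{theorem}\label{thm-nec}
Let $\sigma^2$ be a stationary embedding of $V$.
Suppose that $V_0$ is unbounded, has a continuous distribution, and satisfies, for some $\kappa_0>1$,
\begin{equation}\label{taildep}
\liminf_{x\to\infty}\frac{\log\PP(V_0\wedge V_1>x/3)}{\log\PP(V_0>x)}\ge\kappa_0 .
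\end{equation}
Put $p_0=\kappa_0/(\kappa_0-1)$. Then, for every fixed $b>0$,
\begin{equation}\label{burst}
\PP\Big(\int_0^\Delta\sigma_t^2dt\ge b\Big)\ge\Delta^{p_0+o(1)}\ \text{ as }\Delta\to0,
\qquad \E\sigma_0^{2p}=\infty\ \text{ for }p>p_0 .
\end{equation}
In particular, \eqref{burst} holds in the following cases.
\begin{enumerate}
\item[(a)] $(Y_0,Y_1)$ is bivariate normal with correlation $\rho\in(-1,1)$, and $p_0=2/(1-\rho)$.
\item[(b)] $Y$ follows \eqref{garch}, $D_n$ has a continuous distribution with $\log\PP(D_n>x)\sim-ax$ for some $a>0$, and $p_0=(2-\beta)/(1-\beta)$.
\end{enumerate}
\end{theorem}

Part (a) involves only two days, so it also applies to Gaussian models with long memory.
It rules out every stationary spot variance with all moments finite.
Examples are the square-root diffusion and the exponential of any stationary Gaussian process, including the rough volatility model of \citet{gjr}.

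\subsection{Relationship with the ERGI model and intraday returns}

Integration by parts turns the innovation in Theorem 1 of \citet{kim} into
\[
D_n=\nu\int_{n-1}^n(n-t)e^{\beta_0(n-t)}(Z_t^2-\E Z_t^2)\,dt ,
\]
where $Z$ is a Brownian motion started at time $n-1$ and $\beta_0$ is the feedback coefficient of his spot process.
For $\nu>0$, this is a centered sum of independent chi-square variables with positive summable weights, so Theorem \ref{thm-nec}(b) applies.
For coefficients as in \eqref{garch}, the daily ERGI law therefore cannot come from a stationary spot variance with all moments finite.
This proves his remark on log-diffusions for that class.

The theorem also constrains returns.
If $dX_t=\sigma_tdB_t$, then \eqref{burst} and the Burkholder--Davis--Gundy inequality give $\E|X_\Delta-X_0|^{2p}\ge\Delta^{p_0+o(1)}$ for every $p\ge1$ with $\E V_0^p<\infty$.
The diffusive order $\Delta^p$ thus fails for such $p>p_0$.

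\section{The critical exponent}\label{sec-main}

\subsection{Gaussian ARMA models}

\begin{assumption}\label{ass}
$Y$ is a stationary Gaussian ARMA process whose spectral density is positive everywhere.
\end{assumption}

This covers \eqref{garch} with Gaussian innovations, and Gaussian HAR models built from averages of past log-volatilities.
Let $\rho$ be the first autocorrelation of $Y$ and $\Gamma$ its covariance operator on $\ell^2(\mathbb Z)$.
Let $\cU$ be the map that repeats day zero: $(\cU y)_n=y_{n+1}$ for $n<0$ and $(\cU y)_n=y_n$ for $n\ge0$.
Define
\[
I(y)=\langle y,\Gamma^{-1}y\rangle,\qquad \kappa=\sup_{y\in\ell^2\setminus\{0\}}\frac{I(\cU y)}{I(y)} .
\]
We have $2/(1+\rho)\le\kappa<\infty$.
For the lower bound, the autocorrelation function has $I=1/\mathrm{var}(Y_0)$, while a sequence with two adjacent ones has $I\ge2/\{(1+\rho)\mathrm{var}(Y_0)\}$.

\begin{theorem}\label{thm-exist}
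Under Assumption \ref{ass}, for every $0<p<\kappa/(\kappa-1)$ there is an ergodic stationary embedding with continuous paths and $\E\sigma_0^{2p}<\infty$.
Consequently,
\[
\frac{\kappa}{\kappa-1}\le p^*\le\frac2{1-\rho}.
\]
\end{theorem}

\begin{remark}
For an AR(1) process with unit innovation variance, $I(\cU y)-I(y)=(1-\rho)^2y_0^2$ and $\sup y_0^2/I(y)=1/(1-\rho^2)$.
Hence $\kappa=2/(1+\rho)$, whatever the innovation variance, and $p^*=2/(1-\rho)$ for every $\rho\in(-1,1)$.
\end{remark}

\begin{remark}
The embedding in Theorem \ref{thm-exist} is a sequence of continuous bumps separated by intervals on which it is zero.
It serves to show that the moment restrictions are sharp.
We do not claim that it is mixing or that it is a realistic intraday model.
\end{remark}

\subsection{Exponential realized GARCH models}

\begin{theorem}\label{thm-main}
Let $Y$ follow \eqref{garch} with Gaussian $D_n$, and let $\lambda$ be the larger root of
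\begin{equation}\label{quad}
(1-\gamma)(1+\phi)\,\lambda(\lambda-\gamma)=(1-\phi)\{(1-\gamma\phi)\lambda-\beta\gamma\}.
\end{equation}
Then $\kappa=1+\lambda$ and
\[
p^*=1+\frac1\lambda .
\]
For every $0<p<p^*$, some ergodic stationary embedding with continuous paths has $\E\sigma_0^{2p}<\infty$.
Every stationary embedding satisfies \eqref{burst} with $p_0=p^*$.
\end{theorem}

\begin{remark}
The exponent depends neither on $\omega$ nor on the variance of $D_n$.
Heavy tails are forced however small the daily fluctuations are.
\end{remark}

\begin{remark}
When $\gamma>0$, the left side of \eqref{quad} is smaller than the right side at $\lambda=\gamma$, so $p^*<1+1/\gamma$.
As $\phi\to1$ with $\gamma$ fixed, $p^*$ tends to $1+1/\gamma$, while $2/(1-\rho)$ diverges.
The two-day bound can therefore be far from sharp for persistent volatility.
\end{remark}

\section{A numerical illustration}\label{sec-num}

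All 50 pairs $(\gamma,\beta)$ estimated by \citet{kim} lie in the range \eqref{garch}.
Table \ref{tab} evaluates Theorem \ref{thm-main} at five of them.
For the last three stocks, the Gaussian model with these coefficients is incompatible with a stationary spot variance that has a finite fourth moment.
These numbers describe the fitted models and are not tail estimates from data.

\begin{table}[h]
\centering
\caption{Critical exponents at the estimates of \citet{kim}, with Gaussian innovations.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
Stock & $\gamma$ & $\beta$ & $p^*$ & $2/(1-\rho)$\\ \hline
AAPL & 0.08 & 0.68 & 6.8 & 7.2\\
JPM & 0.15 & 0.68 & 6.4 & 8.7\\
PG & 0.33 & 0.54 & 3.8 & 7.1\\
FCX & 0.48 & 0.50 & 3.1 & 23.4\\
WMT & 0.52 & 0.40 & 2.9 & 6.0\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec-con}

Gaussian ARMA models for log-integrated volatility with a positive spectral density are compatible with a stationary spot variance, but only with a heavy-tailed one.
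We found the exact moment threshold for the Gaussian AR(1) model and for the Gaussian version of \eqref{garch}.
For higher orders we have bounds, and for the non-Gaussian ERGI innovations we have only the necessary condition.
We have not settled the boundary case $p=p^*$, or whether the same threshold holds among strictly positive or mixing embeddings.

\section{Proofs}\label{sec-proof}

Rescaling $\sigma^2$, we take $\E Y_n=0$ in all the linear models.

\subsection{Proof of Theorem \ref{thm-nec}}

For a stationary embedding, put $V_n(t)=\int_{n-1+t}^{n+t}\sigma_s^2ds$ and identify $V$ with $V(0)$.
Each sequence $V(t)$ has the law of $V$.
The set
\[
\cT=\Big\{t\in[0,1]:\ V_0/3\le\int_{-1}^{t-1}\sigma_s^2ds\le2V_0/3\Big\}
\]
is an interval, and the integral of $\sigma^2$ over $\cT-1$ is $V_0/3$.
For $t\in\cT$,
\begin{equation}\label{split}
V_{-1}(t)\wedge V_0(t)\ge V_0/3,\qquad V_n(t)\le2(V_n\vee V_{n+1})\quad\text{for all }n .
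\end{equation}

\begin{lemma}\label{lem-split}
Let $B$ be an event and $\mathcal C$ a measurable set of sequences such that, on $B$, we have $V_0\ge3b$ and $V(t)\in\mathcal C$ for all $t\in\cT$.
If $0<\Delta\le1$ and $4\PP(V\in\mathcal C)\le\Delta\PP(B)$, then $\PP(\int_0^\Delta\sigma_t^2dt\ge b)\ge\Delta\PP(B)/8$.
\end{lemma}

\pf{Lemma \ref{lem-split}}
By Fubini's theorem, $\E[|\cT|;B]\le\PP(V\in\mathcal C)\le\Delta\PP(B)/4$.
Hence $B\cap\{|\cT|\le\Delta/2\}$ has probability at least $\PP(B)/2$.
On this event, the points $s\in[-2,0]$ with $\cT-1\subset[s,s+\Delta]$ form a set of measure at least $\Delta/2$.
Integrating over $s$ and using stationarity gives $2\PP(\int_0^\Delta\sigma_t^2dt\ge b)\ge\Delta\PP(B)/4$.
\done

\pf{Theorem \ref{thm-nec}}
Fix $\kappa_1\in(1,\kappa_0)$.
For small $\Delta$, choose $x$ with $4\PP(V_0>x)^{\kappa_1-1}=\Delta$.
By \eqref{taildep} and \eqref{split}, Lemma \ref{lem-split} applies to $B=\{V_0>x\}$ and $\mathcal C=\{v:v_{-1}\wedge v_0>x/3\}$.
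It gives a lower bound of order $\Delta^{\kappa_1/(\kappa_1-1)}$.
Letting $\kappa_1\uparrow\kappa_0$ proves the first part of \eqref{burst}.
The second follows from Jensen's inequality, $\E\sigma_0^{2p}\ge\Delta^{-p}\E(\int_0^\Delta\sigma_t^2dt)^p$.

For (a), the event $V_0\wedge V_1>x/3$ implies $(Y_0+Y_1)/2>\log(x/3)$.
This average has variance $(1+\rho)\mathrm{var}(Y_0)/2$, so \eqref{taildep} holds with $\kappa_0=2/(1+\rho)$.

For (b), we have $Y_n=D_n+\beta\sum_{j\ge1}\phi^{j-1}D_{n-j}$.
Thus $\PP(V_0>x)\ge x^{-a+o(1)}$ and
\[
Y_1+(1-\beta)Y_0=D_1+D_0+\beta(1+\gamma)\sum_{j\ge1}\phi^{j-1}D_{-j}.
\]
The coefficients are summable and lie in $[0,1]$, so this variable has exponential moments of all orders in $(0,a)$.
Hence $\PP(V_0\wedge V_1>x/3)\le x^{-a(2-\beta)+o(1)}$, and \eqref{taildep} holds with $\kappa_0=2-\beta$.
\done

\subsection{Proof of Theorem \ref{thm-exist}}

We first place the daily volatilities on the time axis as point masses one unit apart, with an occasional shorter gap.
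The short gaps divide the masses into finite blocks, and we arrange them so that every closing time sees the correct daily law.
We then spread the masses of each block into continuous bumps without changing these laws.
The cost of spreading is bounded by a moment of the likelihood ratio for repeating one day, which is where $\kappa$ enters.

It suffices to treat $p>1$. Fix $q$ with $p<q<\kappa/(\kappa-1)$.
A small number $\delta\in(0,1/2)$ will be fixed in Lemma \ref{lem-moment}.
Constants $C_0$ depend only on the law of $Y$.
Constants $C$ may also depend on $p,q,\delta$, but never on the length of a block.

\subsubsection*{Step 1: Local changes of a Gaussian sequence}

Take a causal ARMA representation of $Y$ with standard normal innovations, autoregressive coefficients $\varphi_1,\dots,\varphi_d$ and moving average polynomial $\theta$ of degree at most $d$.
For small $\eta>0$, the Fej\'er--Riesz theorem gives a real polynomial $\tilde\theta$ of degree at most $d$ with $|\tilde\theta|^2+(d+1)\eta=|\theta|^2$ on the unit circle.
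Identify $\tilde\theta$ with its vector of coefficients.
Let $e_n=(e_n^0,\dots,e_n^d)$ be i.i.d.\ centered normal vectors with covariance $\tilde\theta\tilde\theta^\top+\eta\,\mathrm{Id}$, and set
\[
Y_n=Z^1_{n-1}+e_n^0,\qquad Z_n^k=\varphi_kY_n+Z_{n-1}^{k+1}+e_n^k\quad(1\le k\le d),\qquad Z^{d+1}=0 .
\]
Then $Y_n-\sum_k\varphi_kY_{n-k}=\sum_ke^k_{n-k}$, so $Y$ has the required law.
The process $W_n=(Y_n,Z_n)$ is a stable first-order vector autoregression, with some coefficient matrix $\Phi$ and a nonsingular noise covariance $\Omega$.

For a sequence $w=(y,z)$, we call $w_n$ a \emph{day} and $e^{y_n}$ its \emph{mass}.
Put
\[
\cI(w)=\sum_n|\Omega^{-1/2}(w_n-\Phi w_{n-1})|^2 ,
\]
which is comparable to the squared $\ell^2$ norm $\|w\|^2$.
Minimizing an inverse covariance form over some coordinates gives the inverse covariance form of the others.
Hence $I(y)=\min_z\cI(y,z)$.
For the same reason, if a function $G$ depends on $k$ real coordinates and $0\le\alpha<1$, then
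\begin{equation}\label{chisq}
G\le\alpha\cI\text{ on }\ell^2\quad\Longrightarrow\quad\E e^{G(W)/2}\le(1-\alpha)^{-k/2}.
\end{equation}

To \emph{edit} a string of consecutive days, we replace its $y$-values by a new list whose length differs by at most one.
We choose the $z$-values of the new string to minimize $\cI$, with all else fixed.
We then add to these $z$-values an independent noise vector with a fixed continuous density supported in the unit ball.
The result is denoted by $w'=(y',z')$.
The new string and $\cI(w')-\cI(w)$ depend on $w$ only through the old string and its two neighbors.

\begin{lemma}\label{lem-edit}
There are $r\ge3$ and $C_\delta$, depending on $\delta$, such that the following hold for all $w\in\ell^2$.
\begin{enumerate}
\item[(a)] Insert between day $i$ and one of its neighbors a $y$-value lying between theirs, and then change at most three $y$-values of the string by at most $3$ each. This edit of $[i-r,i+r]$ gives $\cI(w')\le(\kappa+\delta)\cI(w)+C_\delta$.
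\item[(b)] Any edit of a string of between $r$ and $5r$ days gives
\[
\cI(w')-\cI(w)\le\delta\sum|w_n|^2+C_\delta(1+\max|y_n|^2+\max|y'_n|^2).
\]
The sum is over the string and its two neighbors, and the maxima are over the old and new strings.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lem-edit}}
The noise is added at a minimum of a quadratic function, so it costs at most a constant.
It is therefore enough to exhibit one good choice of $z'$.

For (a), write $\cI(y,z)=I(y)+\|z-Py\|_*^2$, where $\|z\|_*^2=\cI(0,z)$.
Here $P=A^{-1}B$ for banded block Toeplitz operators $A$ and $B$.
Such operators commute with $\cU$ up to finite rank, and hence so does $P$.
With adjoints taken for $\|\cdot\|_*$, the operator $\cU^*\cU$ is invertible and differs from the identity by finite rank.
Thus $O=\cU(\cU^*\cU)^{-1/2}$ is an isometry, and $O-\cU$ has finite rank.
The choice $z'=P\cU y+O(z-Py)$ gives
\[
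\cI(\cU y,z')=I(\cU y)+\|z-Py\|_*^2\le\kappa\cI(w).
\]
The map $w\mapsto z'-\cU z$ has finite rank.
Truncating its output to $[-r/2,r/2]$ therefore changes it by an operator whose norm tends to zero as $r\to\infty$.
This proves (a) when day $i$ or a neighbor is repeated exactly.
Intermediate inserted values follow by convexity, and the bounded changes by the triangle inequality for $\cI^{1/2}$.

For (b), first set the $y$-values of the string to zero.
Some three consecutive days of the string carry at most a fraction $C_0/r$ of $\sum|z_n|^2$.
If the length must change, delete or repeat the middle one, at a cost of at most $C_0r^{-1}\sum|w_n|^2$.
Then put in the new $y$-values.
For large $r$, Young's inequality for the cross terms gives the claim.
\done

\subsubsection*{Step 2: Two lemmas on descents}

A \emph{descent sequence} is a sequence with the law of $c_j=1\{U_{j+1}<U_j\}$, where the $U_j$ are i.i.d.\ with a continuous distribution.
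It is one-dependent, and $\E[c_1\cdots c_k]=1/(k+1)!$.

\begin{lemma}\label{lem-coins}
Mark each integer independently with probability $1/2$.
Assign the terms of an independent descent sequence, in order, to the marked integers.
Between each two consecutive marks, draw a new uniform variable $\vartheta\in[0,1]$ and assign independent Bernoulli$(\vartheta)$ values.
The result is a sequence of independent fair coins.
\end{lemma}

\pf{Lemma \ref{lem-coins}}
We use formal power series in noncommuting variables $x_0,x_1$.
Put $x=x_1-x_0$ and $A=\int_0^1(1-x_0-\vartheta x)^{-1}d\vartheta$.
The probability of a pattern $i_1,\dots,i_n$ at given consecutive positions is $2^{-n}$ times the coefficient of $x_{i_1}\cdots x_{i_n}$ in
\[
S=\sum_{k\ge0}\E\big[A(x_0+c_1x)A\cdots(x_0+c_kx)A\big].
\]
Expand the products and split them at the displayed factors $x_0$.
One-dependence gives
\[
S=B+Bx_0B+\cdots=(B^{-1}-x_0)^{-1},\qquad B=\sum_{k\ge0}\frac{(Ax)^kA}{(k+1)!}.
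\]
Let $X=(1-x_0)^{-1}x$ and $f(X)=\sum_{k\ge0}X^k/(k+1)$.
Then $A=f(X)(1-x_0)^{-1}$ and $Ax=Xf(X)=-\log(1-X)$.
Therefore
\[
B=\frac{e^{Xf(X)}-1}{X}\,(1-x_0)^{-1}=(1-X)^{-1}(1-x_0)^{-1}=(1-x_1)^{-1},
\]
where the fraction is a power series in $X$.
Thus $S=(1-x_0-x_1)^{-1}$, all of whose coefficients are one.
\done

For a $C^1$ distribution function $F$, put $\cJ(F)=\int_{0<F<1}(F')^p\{F\wedge(1-F)\}^{1-p}$.

\begin{lemma}\label{lem-windows}
There is a stationary sequence $(J_j,F_j)$ of random closed intervals $J_j\subset(0,1)$ and $C^1$ distribution functions $F_j$ supported by $J_j$, with the following properties.
Consecutive intervals are disjoint, and $\E\cJ(F_j)<\infty$.
If the $\tau_j$ are drawn conditionally independently from the $F_j$, then for each $t\in[0,1)$,
\[
c_j(t)=1\{(\tau_{j+1}-t)\bmod1<(\tau_j-t)\bmod1\}
\]
is a descent sequence.
\end{lemma}

\pf{Lemma \ref{lem-windows}}
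Let $G(x)=1/(1+e^{-x})$ and $\psi(x)=\{1+x/\sqrt{1+x^2}\}/2$.
Start from the i.i.d.\ points $(b_j+\psi(\xi_j))/2$, where the $b_j\in\{0,1\}$ are fair coins and $\xi_j\sim G$ independently.
For these points, $c(t)$ is a descent sequence.
Call a maximal run of equal $b_j$ a cluster.
Condition on $(b_j)$ and on the ranks of the $\xi_j$ within each cluster.
Then $c(t)$ depends only on the number of points below $t$ in each cluster.
The law of this number is determined by the marginal laws of the order statistics.
We may thus change their joint law, independently in each cluster, as long as we keep their order and their marginals.

In a cluster of size $n$, the density $f_k$ of $\xi_{(k)}$ satisfies $(\log f_k)'=k-(n+1)G$.
Put $h=4/(n+1)$.
Since $G'\le1/4$, the ratio $f_{k+1}(x+h)/f_k(x)$ is nondecreasing.
So $\xi_{(k+1)}$ is stochastically larger than $\xi_{(k)}+h$, and the coupling by a common quantile has $\xi_{(k+1)}\ge\xi_{(k)}+h$.
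In this coupling, put $a_k=\xi_{(k)}+h\eta/3$, where $\eta$ is one independent variable with density proportional to $(1-x^2)_+^p$.
Given $(a_k)$, redraw each $\xi_{(k)}$ independently from its conditional law given $a_k$ alone.
This law has density proportional to
\[
f_k(x)\{1-9(x-a_k)^2/h^2\}_+^p .
\]
The marginals are unchanged, and the supports are disjoint and ordered.
Their images under $x\mapsto(b_j+\psi(x))/2$ define $(J_j,F_j)$.

On the support, $f_k$ varies by a bounded factor, because $|(\log f_k)'|\le n+1$.
At the endpoints, the density and the tail probability vanish to orders $p$ and $p+1$.
Hence $\cJ\le Ch^{1-p}$ before the change of variable, which multiplies it by at most $C(1+|a_k|)^{3p-3}$.
Cluster sizes and logistic variables have all moments, so $\E\cJ(F_j)<\infty$.
\done

\subsubsection*{Step 3: A model with point masses}

Choose an integer $R>5r$ with $\delta^3(R-5r)^2\ge3C_\delta$.
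A \emph{word} is a finite list of days.
For a word $u=(w_1,\dots,w_{2R})$, define
\[
\Psi(u)=\delta\max_n\{n\wedge(2R+1-n)\}|y_n|,\qquad \Pi(u)=\Psi(u)^2+2\delta\sum_{n=1}^{2R}|w_n|^2 .
\]
Consider an edit as in Lemma \ref{lem-edit}(b) that lies within $5r$ days of the middle of $u$ and has $\max|y_n'|\le\max|y_n|+3$.
Our choice of $R$ gives
\begin{equation}\label{cheap}
\cI(w')-\cI(w)\le\delta\sum_{n=1}^{2R}|w_n|^2+\delta\Psi(u)^2+C\le\Pi(u)/2+C .
\end{equation}

To \emph{merge} $u$, we edit its $2r$ middle days, replacing the two middle masses by their sum.
Let $K_\ell$ be the kernel giving the next $\ell$ days of $W$ from the current day.
Put $\Ks=c_0e^{-\Pi/2}K_{2R}$, and let $\Km$ be its image under merging.
The map $(y_R,y_{R+1})\mapsto(\log(e^{y_R}+e^{y_{R+1}}),y_R-y_{R+1})$ has Jacobian of modulus one.
So $d\Km/dK_{2R-1}$ is the integral of
\[
c_0\exp[\{\cI(w')-\cI(w)-\Pi(u)\}/2]\times(\text{noise density})
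\]
over $y_R-y_{R+1}$ and the old $z$-values of the edited string.
By \eqref{cheap}, the integrand is at most $Cc_0\exp(-\delta\sum|w_n|^2/2)$.
Hence $d\Km/dK_{2R-1}$ is a continuous function of the merged word alone, bounded by $Cc_0$.
Fix $c_0>0$ such that $\Ks\le K_{2R}/6$ and $\Km\le K_{2R-1}/6$.

Let $K=(K_1+K_{2R-1}+K_{2R})/3$.
Generate a stationary chain of words from the kernel
\[
(K-\Ks-\Km)+2\Ks ,
\]
and call the words produced by the second term \emph{special}.
Merging leaves the last day of a word unchanged.
So if the special words are merged according to independent fair coins, we get the chain with kernel $K$.
That chain is the process $W$, divided into words at independent places.

Now declare each special word a \emph{slip}, independently with probability $1/2$.
Between each two consecutive slips, draw a uniform variable $\vartheta$, and merge each intervening special word with probability $1-\vartheta$.
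The slips are not merged.
Cutting the resulting sequence of days in the middle of every slip gives \emph{blocks} of lengths $L_j\ge2R$.

Take $(J_j,F_j,\tau_j)$ from Lemma \ref{lem-windows}, independently of the above.
Day $i$ of block $j$, for $1\le i\le L_j$, receives the time window $n_j+i+J_j$.
Here $n_0=0$, and the integers $n_j$ are chosen so that the first window of block $j+1$ is the first integer translate of $J_{j+1}$ after the last window of block $j$.
In the \emph{point mass model}, the mass of this day sits at time $n_j+i+\tau_j$.

Fix $t\in[0,1)$ and observe the masses of the unit intervals of the grid $t+\mathbb Z$.
Successive masses of one block fall in successive intervals.
The last mass of block $j$ and the first of block $j+1$ fall in successive intervals if $c_j(t)=1$, and in the same interval otherwise.
By Lemmas \ref{lem-coins} and \ref{lem-windows}, the grid sees the special words merged according to independent fair coins.
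Thus,
\begin{equation}\label{grid}
\text{for each $t$, the grid masses are a copy of $V$, up to a random shift of the index.}
\end{equation}

We record three properties of the blocks.
When taking expectations for a single block, we condition on word zero being a slip, which makes the sequence of blocks stationary.

First, given $\vartheta$, words that are not slips have kernel $K-(1-\vartheta)\Ks-\vartheta\Km$.
Its density with respect to $K_\ell$, for $\ell\in\{1,2R-1,2R\}$, is a continuous weight in $[1/6,1/3]$ that depends only on the word and $\vartheta$.
Remove the first and last $R$ days of a block.
Let $\chi$ be the sum, over all divisions of the remaining days into words, of the products of these weights.
Then $0<\chi\le1$, since $\chi$ is at most a renewal probability.
The joint density of the days is the product of the Gaussian transition densities, a factor $c_0e^{-\Pi/2}$ for each slip, and a factor $\chi$ for each block.

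Number the days of a block $1,\dots,L$, and call days $0,\dots,L+1$ the \emph{extended block}.
Let $u_-$ and $u_+$ be the slips at its two ends.
Given all block lengths, all $\vartheta$'s and all other days, the extended block has density proportional to
\begin{equation}\label{cond}
\chi(w)e^{-\cH(w)/2},\qquad \cH(w)=\cI(w)+\Pi(u_-)+\Pi(u_+),
\end{equation}
where terms not involving the extended block are dropped.
Since $L_j\ge2R$, no factor links the extended blocks of two nonadjacent blocks.
For pairwise nonadjacent blocks, the extended blocks are therefore conditionally independent, with laws \eqref{cond}, given the lengths, the $\vartheta$'s and the days outside them.

Second, since $\chi\le1$, any function $G\ge0$ of the days from $u_-$ to $u_+$ satisfies
\begin{equation}\label{dom}
\E[G;L=\ell]\le C\,\E_W\big[G\,e^{-\{\Pi(u_-)+\Pi(u_+)\}/2}\big],
\end{equation}
where $\E_W$ refers to the stationary Gaussian process $W$.

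Third, $\PP(L=\ell)$ decays exponentially.
Indeed, the last days of successive words satisfy a geometric drift condition in a norm for which $\Phi$ is a contraction.
On every bounded set, the probability that the next word is a slip is bounded below.

\subsubsection*{Step 4: Spreading the masses of one block}

For masses $v=(v_0,\dots,v_{L+1})$, write $S_i=v_0+\dots+v_i$ and $T=S_{L+1}$.
A \emph{profile} is a number $T$ together with a nondecreasing $C^1$ function $a:[0,L+1]\to(0,T)$ such that $a'$ vanishes at the integers and $a(x+1)>a(x)$.
For $s\in[0,1]$, let $v^a(s)$ be the mass vector with partial sums $a(s),a(s+1),\dots,a(s+L),T$.

\begin{lemma}\label{lem-smooth}
Let $\pi$ be a positive probability density on $(0,\infty)^{L+2}$.
Let $\Lambda$ be the joint law of a random profile and an independent uniform $s\in[0,1]$.
Suppose that $v^a(s)$ has density $g\pi$, where $g$ is continuous and $g\ge1/N$.
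Let $F$ be a $C^1$ distribution function supported by a compact interval $J$.
Then there are $v\sim\pi$ and random nondecreasing $C^1$ functions $x_1,\dots,x_L$ such that:
\begin{enumerate}
\item[(a)] $x_i=S_{i-1}$ to the left of $J$, and $x_i=S_i$ to the right of $J$;
\item[(b)] for each $t$, the law of $(x_1(t),\dots,x_L(t),T)$ is the mixture of the laws of $(S_0,\dots,S_{L-1},T)$ and $(S_1,\dots,S_L,T)$, with weights $1-F(t)$ and $F(t)$;
\item[(c)] $\E\sum_i\int(x_i')^p\le2LN^p\cJ(F)\,\E_\Lambda[\|a'\|_\infty^p\,g(v^a(s))^{p-1}]$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lem-smooth}}
Reweight $\Lambda$ by $1/g(v^a(s))$, and put $v=v^a(s)$.
Under the new law, $v\sim\pi$.
The law of the profile is multiplied by $A=\int_0^1g(v^a(s))^{-1}ds\le N$.
Given the profile, $s$ has the positive continuous density $f(s)=1/\{Ag(v^a(s))\}$ on $[0,1]$.
Hence $U=\int_0^sf$ is uniform and independent of the profile.

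For $\alpha\in[0,1]$, let $\zeta(\alpha)$ be the $U$-quantile of the density that equals $(1-\alpha)f(x)$ on $[0,1]$ and $\alpha f(x-1)$ on $[1,2]$.
Explicitly,
\[
\int_0^{\zeta}f=\frac U{1-\alpha}\quad(\alpha\le1-U),\qquad
\int_{\zeta-1}^1f=\frac{1-U}{\alpha}\quad(\alpha\ge1-U).
\]
Thus $\zeta$ increases continuously from $s$ to $s+1$, and it is $C^1$ apart from a corner where $\zeta=1$.
Define $x_i(t)=a(i-1+\zeta(F(t)))$.
This function is $C^1$ because $a'(i)=0$, and (a) holds.
Jointly with the profile, $\zeta(\alpha)$ is distributed as the mixture of $s$ and $s+1$ with weights $1-\alpha$ and $\alpha$, which gives (b).

Differentiating the two equations shows that $\zeta'$ is at most the reciprocal of the mixture density at $\zeta$.
Given the profile, the expectation of $\zeta'(\alpha)^p$ is therefore at most
\[
\{(1-\alpha)^{1-p}+\alpha^{1-p}\}\int_0^1f^{1-p}
\le2\{\alpha\wedge(1-\alpha)\}^{1-p}A^{p-1}\int_0^1g(v^a(s))^{p-1}ds .
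\]
Multiply by $L\|a'\|_\infty^pF'(t)^p$, with $\alpha=F(t)$, and integrate over $t$ and the profile. This gives (c).
\done

We apply the lemma with $\pi$ equal to the density of the masses under \eqref{cond}.
It is positive, continuous, and bounded by a Gaussian function of $\log v$.
To define $\Lambda$, draw $v\sim\pi$ and put
\[
\epsilon_0=0,\qquad\epsilon_i=\eta_i\frac{v_iv_{i+1}}{v_i+v_{i+1}}\quad(1\le i\le L),
\]
where the $\eta_i$ are i.i.d.\ with a continuous density supported by $[1/8,1/4]$.
For $i\ge1$, the ratio $\epsilon_i/(v_i\wedge v_{i+1})$ lies in $[1/16,1/4]$.
Place markers $0,\dots,L$ at $S_0,\dots,S_L$, and divide $[0,1]$ into $N=2L+1$ equal stages.
In the first stage nothing moves.
Then, for $i=1,\dots,L$ in turn, there are two stages:
\begin{itemize}
\item \emph{slide $i$}: marker $i-1$ moves from $S_{i-1}+\epsilon_{i-1}$ to $S_i-\epsilon_i$;
\item \emph{relay $i$}: markers $i-1$ and $i$ advance together by $\epsilon_i$.
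\end{itemize}
After a fraction $x$ of a stage, a fraction $3x^2-2x^3$ of the move is complete.
Let $a(i+s)$ be the position of marker $i$ at time $s$.
Marker $i-1$ ends where marker $i$ began, so $a$ is a profile, and $\|a'\|_\infty\le2NT$.

Fix $s$ in slide $i$ or relay $i$, and write $v'=v^a(s)$.
Define a residual vector
\[
\varrho=S_0+\epsilon_1\ \text{ in slide }1,\qquad
\varrho=(S_0,\epsilon_{i-1}+\epsilon_i)\ \text{ in slide }i\ge2,\qquad
\varrho=S_0\ \text{ in a relay}.
\]
The map from $v$ and the one or two $\epsilon$'s of the stage to $(v',\varrho)$ is linear with determinant $\pm1$.
The joint density of its inputs, extended by zero, is bounded and continuous, and the coordinates of $\varrho$ lie in $[0,T]$.
Integrating out $\varrho$ shows that $v^a(s)$ has a density $g_s\pi$, with $g_s(v')$ jointly continuous in $(s,v')$ on each closed stage.
So $g=\int_0^1g_sds$ is continuous, and the first stage gives $g\ge1/N$.

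\begin{lemma}\label{lem-moment}
If $\delta$ is small enough, then $\E[\int g_s^q\,d\pi;L=\ell]\le C$ for all $s$ and $\ell$.
\end{lemma}

\pf{Lemma \ref{lem-moment}}
In the first stage $g_s=1$.
Let $s$ belong to slide $i$ or relay $i$.
Draw $w$ from \eqref{cond}, with masses $v$, and extend the change $v\mapsto v'$ to a change $w\mapsto w'$ by editing the following strings:
\[
\begin{array}{ll}
[0,4r]&\text{if }i\le3r,\\{}
[0,r]\text{ and }[i-r,i+r]&\text{if }3r<i<L-3r,\\{}
[0,r]\text{ and }[L-4r,L+1]&\text{if }i\ge L-3r.
\end{array}
\]
In the last two cases, the first edit adds $v_0$ and $v_1$, and the second creates one more day.
The days between the two edits are only shifted by one place.

We first compare energies.
Each new mass $v_n'$ lies between $(v_n\wedge v_{n+1})/16$ and $v_n+v_{n+1}$, and $3v_{L+1}/4\le v'_{L+1}\le v_{L+1}$.
Hence $|y_n'|\le(|y_n|\vee|y_{n+1}|)+3$.
The weights in $\Psi$, extended by zero, change by at most $\delta$ per day, so
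\begin{equation}\label{psi}
\Psi(u'_\pm)\le\Psi(u_\pm)+\delta\|w\|+C .
\end{equation}
The edits at the ends of the block satisfy \eqref{cheap}.
The edit of $[i-r,i+r]$ has the form in Lemma \ref{lem-edit}(a).
To see this, note that a slide splits $v_i$ in two.
The larger piece lies in $[v_i/2,v_i]$.
The smaller lies in $[(v_i\wedge v_k)/16,v_i]$, where $k$ is the neighbor on its side.
A relay inserts the mass $\epsilon_i$ and reduces each of $v_i$ and $v_{i+1}$ by at most a quarter.
Finally, $\log16<3$.
It follows that $\cI(w')\le\kappa\cI(w)+C_0\delta\cH(w)+C$.
Together with \eqref{psi}, $\|w'\|^2\le C_0\cI(w')$ and $\kappa\ge1$, this gives
\begin{equation}\label{energy}
\cH(w')\le(\kappa+C_0\delta)\cH(w)+C\qquad\text{for all }w\in\ell^2 .
\end{equation}

Next, $\chi(w)\le C\chi(w')$.
Given a division into words that contributes to $\chi(w)$, keep each word that reappears intact, possibly shifted, among days $R+1,\dots,L-R$ of $w'$.
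Fill the remaining places with words of length one.
Only a bounded number of words are lost or added, all near the edits or the ends.
This map on divisions is boundedly many-to-one, and it changes the product of weights by a bounded factor.

Let $P$ be the joint law of $w'$, $\varrho$ and the old $z$-values of the edited strings.
Let $\tilde P$ be the law under which $w'$ follows \eqref{cond}, while the coordinates of $\log\varrho$ and of the old $z$-values are independent standard Laplace variables.
The densities of $v'$ under these two laws are $g_s\pi$ and $\pi$.
By the conditional Jensen inequality,
\[
\int g_s^q\,d\pi\le\E_P(dP/d\tilde P)^{q-1}.
\]
The linear change of variables above has determinant $\pm1$, and therefore
\begin{equation}\label{lr}
2\log\frac{dP}{d\tilde P}\le\cH(w')-\cH(w)+C\Big(1+\sum_{n\text{ edited}}|w_n|\Big).
\end{equation}
The last term accounts for $\chi(w)/\chi(w')$, the Jacobian between $y$ and $v$, the densities of the $\epsilon$'s and of the noise, and the Laplace densities.

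Take the supremum of the right side of \eqref{lr} over the admissible $\epsilon$'s and noise, multiply it by $q-1$, and subtract $\Pi(u_-)+\Pi(u_+)$.
Call the result $G(w)$.
It depends on a number of coordinates that is bounded uniformly in $s$ and $\ell$.
Since $(q-1)(\kappa-1)<1$, we can fix $\delta$ and $\alpha$ with $(q-1)(\kappa-1+C_0\delta)<\alpha<1$.
Then \eqref{energy} gives $G\le\alpha\cI+C$ on $\ell^2$.
By \eqref{dom} and \eqref{chisq},
\[
\E\Big[\int g_s^q\,d\pi;L=\ell\Big]\le C\,\E_We^{G/2}\le C .
\]
\done

\subsubsection*{Step 5: Assembling the process}

\pf{Theorem \ref{thm-exist}}
Keep the days and windows of Step 3.
Given them, draw the functions $x_i$ of Lemma \ref{lem-smooth} independently for each block, from their conditional law given the masses $v$ of its extended block.
Here we use that block's $\pi$, $\Lambda$ and $F_j$.
Set $\sigma^2_{n_j+i+t}=x_i'(t)$ for $t\in J_j$, and $\sigma^2=0$ outside the windows.
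This process is continuous and nonnegative, and each window carries the mass of its day.

We check that \eqref{grid} still holds.
Fix $t$, and condition on all $(J_j,F_j)$, lengths and $\vartheta$'s.
Call block $j$ active if $t\in J_j$.
Active blocks are pairwise nonadjacent.
Condition also on the days outside their extended blocks.
For an active block, the interval $[n_j+t,n_j+L_j+1+t]$ carries exactly the masses of the extended block.
The cumulative masses at its grid points are $x_1(t),\dots,x_L(t),T$.
By Lemma \ref{lem-smooth}(b), this vector has the same conditional law as in the point mass model.
In both models, the vectors of different active blocks are conditionally independent.
All other grid masses are the same functions of the conditioning variables.
So the grid masses have the same law in the two models.

Next we bound the cost of one block.
By Lemma \ref{lem-smooth}(c) and the independence of the windows,
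\[
\E\sum_i\int(x_i')^p\le C\,\E\cJ(F_0)\sum_\ell\ell^{2p+1}\,\E\big[T^pg(v^a(s))^{p-1};L=\ell\big],
\]
where the profile is drawn from $\Lambda$.
By convexity and Lemma \ref{lem-moment},
\[
\E[g(v^a(s))^{q-1};L=\ell]=\E\Big[\int g^qd\pi;L=\ell\Big]\le C .
\]
For every $k\ge1$, \eqref{dom} and the Cauchy--Schwarz inequality give $\E[T^k;L=\ell]\le C_k\ell^k\PP(L=\ell)^{1/2}$, which decays exponentially.
H\"older's inequality now shows that the series converges.

The blocks, with their functions $x_i$ and durations $n_{j+1}-n_j\in\{L_j-1,L_j\}$, form a stationary sequence.
Bias its law by $n_1-n_0$, and move the time origin to a uniform point of $[n_0,n_1)$.
By the Palm inversion formula \citep[Chapter 8]{thorisson}, the resulting process is strictly stationary, and
\[
\E\sigma_0^{2p}=\frac{\E\sum_i\int(x_i')^p}{\E(n_1-n_0)}<\infty .
\]

It remains to identify its daily law.
By \eqref{grid} and the ergodicity of $V$, for each $t$ the empirical finite-dimensional distributions of the grid masses converge almost surely to those of $V$.
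Conditioning on a slip and biasing are absolutely continuous changes of measure, so they preserve this property.
By Fubini's theorem, it also holds for the integer grid after the origin is moved.
A stationary sequence with this property has the law of $V$.
Almost every ergodic component of $\sigma^2$ has the same property, continuous paths and a finite $p$th moment.
Any such component is the required embedding.
The upper bound on $p^*$ is Theorem \ref{thm-nec}(a).
\done

\subsection{Proof of Theorem \ref{thm-main}}

\begin{lemma}\label{lem-kappa}
Under the conditions of Theorem \ref{thm-main}, $\kappa=1+\lambda$.
The supremum is attained at a sequence with $y_0=1$ and $y_n=y_1\phi^{|n|-1}$ for $n\ne0$, where $0\le y_1<1$.
Moreover, $c=\Gamma^{-1}\cU y$ decays exponentially, and $c_n\le0$ for $n\notin\{-1,0\}$.
\end{lemma}

\pf{Lemma \ref{lem-kappa}}
The claims do not depend on $\mathrm{var}(D_n)$, so we take it to be one.
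With $0^0=1$, we have $I(y)=\sum_n(y_n-\beta\sum_{k\ge1}\gamma^{k-1}y_{n-k})^2$.
The entry of $\Gamma^{-1}$ at lag $k\ne0$ is $-m_0\gamma^{|k|-1}$, and its row sum is $m_1$, where
\[
m_0=\frac{\beta(1-\gamma\phi)}{1-\gamma^2},\qquad m_1=\frac{(1-\phi)^2}{(1-\gamma)^2}.
\]
Put $m_2=2m_0\gamma/(1-\gamma)$ and $A_\pm(y)=y_0-(1-\gamma)\sum_{k\ge1}\gamma^{k-1}y_{\pm k}$.
Repeating day zero affects only the terms that involve it and the pairs of days on opposite sides of it.
Collecting these terms gives
\begin{equation}\label{dup}
I(\cU y)-I(y)=m_1y_0^2+m_2A_-(y)A_+(y)\le m_1y_0^2+m_2A(y)^2,
\end{equation}
where $A=(A_-+A_+)/2$. Equality holds for symmetric $y$.

Let $\Sigma$ be the covariance matrix of $(Y_0,A(Y))$.
The supremum of the right side of \eqref{dup} over $I(y)=1$ is the largest eigenvalue of $M=\Sigma\,\mathrm{diag}(m_1,m_2)$.
We have $A(Y)=Y_0-(1-\gamma)(h_0+\tilde h_0)/(2\beta)$, where $h_0$ is the projection of $Y_0$ on its past and $\tilde h_0$ is its projection on its future.
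Since $\mathrm{cov}(Y_n,h_0)=\phi^n\beta^2/(1-\phi^2)$ for $n\ge0$,
\[
\Sigma_{11}=1+\frac{\beta^2}{1-\phi^2},\qquad
\Sigma_{12}=\frac{1+\gamma}{1+\phi},\qquad
\Sigma_{22}=\frac2{1+\phi}-\frac{(1-\gamma)^2}{2(1-\gamma\phi)} .
\]
Direct calculation gives
\[
\mathrm{tr}\,M=\gamma+\frac{(1-\phi)(1-\gamma\phi)}{(1-\gamma)(1+\phi)},\qquad
\det M=\frac{\beta\gamma(1-\phi)}{(1-\gamma)(1+\phi)},
\]
and
\begin{equation}\label{cone}
m_2(\Sigma_{22}-\Sigma_{12})=\gamma\,m_1(\Sigma_{11}-\Sigma_{12}),\qquad\Sigma_{11}>\Sigma_{12}>0 .
\end{equation}
So \eqref{quad} is the characteristic equation of $M$.

Put $\alpha_0=\Sigma_{12}/\Sigma_{11}$.
The matrix $M$ preserves the cone $\{x:\alpha_0x_1\le x_2\le x_1\}$.
The lower inequality follows from $\det\Sigma\ge0$, and the upper one from \eqref{cone}.
Its Perron eigenvector is therefore $(1,\alpha)$ with $\alpha_0\le\alpha\le1$.
Define
\[
y_n=\lambda^{-1}\mathrm{cov}\big(Y_n,\ m_1Y_0+m_2\alpha A(Y)\big).
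\]
Then $y$ is symmetric, $y_0=1$, $A(y)=\alpha$ and $\lambda I(y)=m_1+m_2\alpha^2$.
By \eqref{dup}, $y$ is a maximizer and $\kappa=1+\lambda$.

For $n\ge1$, the covariances of $Y_n$ with $Y_0$, $h_0$ and $\tilde h_0$ are all proportional to $\phi^n$.
Hence $y_n=y_1\phi^{|n|-1}$ and $\alpha=1-(1-\gamma)y_1/(1-\gamma\phi)$.
The same formula, applied to the autocorrelation function, relates $\alpha_0$ to $\rho$.
Thus $0\le y_1\le\rho<1$.

Finally, the coefficients of $A$ away from zero are nonpositive, so $(\Gamma^{-1}y)_n\le0$ for $n\ne0$.
A maximizer satisfies $\cU^\top\Gamma^{-1}\cU y=\kappa\Gamma^{-1}y$, which gives the signs of $c$.
The decay of $c$ follows from that of $y$ and of the entries of $\Gamma^{-1}$.
\done

\pf{Theorem \ref{thm-main}}
Existence for $p<\kappa/(\kappa-1)=1+1/\lambda$ follows from Theorem \ref{thm-exist} and Lemma \ref{lem-kappa}.
For the converse, take any stationary embedding, and take $y$ and $c$ from Lemma \ref{lem-kappa}.
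For $x\ge0$, define
\[
B_x=\{|Y_n-xy_n|\le C_1(1+|n|)\text{ for all }n\},
\]
where $C_1$ is so large that $\PP(B_0)\ge1/2$.
Since $B_0$ is symmetric, the Cameron--Martin formula gives $\PP(B_x)\ge\frac12e^{-x^2I(y)/2}$.

The sequence $y$ is nondecreasing up to day zero and nonincreasing afterward.
Hence $y_n\vee y_{n+1}=(\cU y)_n$.
On $B_x$, for $t\in\cT$, \eqref{split} gives
\[
\log V_n(t)\le x(\cU y)_n+C(1+|n|)\ \text{ for all }n,\qquad
\log V_n(t)\ge x(\cU y)_n-C\ \text{ for }n=-1,0 .
\]
By the signs and the decay of $c$, the sequence $V(t)$ belongs to
\[
\mathcal C_x=\Big\{v:\sum_nc_n\log v_n\ge xI(\cU y)-C\Big\}.
\]
The variable $\sum_nc_nY_n$ is centered normal with variance $I(\cU y)=\kappa I(y)$.
So for large $x$,
\[
\PP(V\in\mathcal C_x)\le\exp\{-\kappa x^2I(y)/2+Cx\}.
\]
Fix $\kappa_1\in(1,\kappa)$, and define $x$ by $\Delta=\exp\{-(\kappa_1-1)x^2I(y)/2\}$.
For small $\Delta$, Lemma \ref{lem-split} applies to $B_x$ and $\mathcal C_x$ and yields
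\[
\PP\Big(\int_0^\Delta\sigma_t^2dt\ge b\Big)\ge\frac1{16}\Delta^{\kappa_1/(\kappa_1-1)} .
\]
Letting $\kappa_1\uparrow\kappa$ and using Jensen's inequality as before proves \eqref{burst} with $p_0=1+1/\lambda$.
\done

\end{document}
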